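# Clustering Probabilistic Graphs with O(k) Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known polynomial-time algorithm that approaches the optimal $k$-center value of an uncertain graph opens up to $O(k\log n)$ centers. We show that for every fixed $\epsilon>0$, on every graph, $O(k)$ centers suffice to come within $\epsilon$ of the optimum in polynomial time. We also give a parameterized approximation scheme that uses exactly $k$ centers, and a $k$-median algorithm whose ratio exceeds $1-1/e$ on every instance.

## 1 Introduction

In many networks a link is known only with some confidence. Such a network is commonly modeled as an *uncertain graph*, whose edges appear independently with given probabilities. Two nodes are then considered close if they are likely to be connected.

Ceccarello et al. [6] introduced the $k$-median and $k$-center problems for this notion of closeness. One picks $k$ centers and maximizes the average or the minimum probability that a node is connected to its center. Write $\mathrm{OPT}^m_k$ and $\mathrm{OPT}^c_k$ for the two optima.

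To our knowledge, the best guarantees are those of Han [13]; see also [14]. For $k$-median, the greedy algorithm has ratio $1-1/e$. For $k$-center, one can reach the value $(\mathrm{OPT}^c_k)^2$ with $k$ centers, or $(1-\epsilon)\mathrm{OPT}^c_k$ with $O(k\log(n/\epsilon))$ centers. The recent approximation scheme for two-terminal reliability [12] estimates even tiny connection probabilities efficiently, but it does not change these bounds.

The factor $\log n$ comes from treating $k$-center as a general covering problem, and [13] supports it by a reduction from dominating set. That reduction uses edge probabilities of order $1/n$. It leaves open whether the logarithm is needed when the optimum is, say, $0.01$. We show that it is not.

**Contributions.**

(1) For the $k$-median problem, we obtain the value $(1-1/e)\mathrm{OPT}^m_k+(\mathrm{OPT}^m_k)^3/125-\epsilon$ in polynomial time.

(2) For the $k$-center problem, our main result (Theorem 4.1) is a polynomial-time algorithm with value at least $\mathrm{OPT}^c_k-\epsilon$. It opens at most $\Gamma(\epsilon)k$ centers, where $\Gamma(\epsilon)$ **depends on $\epsilon$ alone**. Hence ratio $1-\epsilon$ needs only $O(k)$ centers whenever the optimum is bounded away from zero. We also reach $\mathrm{OPT}^c_k-\epsilon$ with exactly $k$ centers in time $k^{O_\epsilon(k)}$ times a polynomial.

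The constant $\Gamma(\epsilon)$ comes from a compactness argument, and we give no explicit upper bound on it. The algorithm does not need to know it, and its running time is polynomial in $1/\epsilon$.

## 2 Preliminaries

### 2.1 Problem Definitions

Let $G=(V,E)$ be undirected, with $V=\{1,\dots,n\}$. A *world* keeps each edge $e$ independently with probability $p(e)$. "Component" always means a connected component of the world.

We write $u\sim v$ if $u$ and $v$ lie in one component, and put $P(u,v)=\Pr[u\sim v]$. For node sets, $X\sim T$ means that some node of $X$ is connected to some node of $T$.

A clustering consists of a set of centers and an assignment $v\mapsto c(v)$ of nodes to centers that fixes each center. Its values are
$$KM=\frac1n\sum_v P(v,c(v)),\qquad KC=\min_v P(v,c(v)).$$
Their maxima over clusterings with $k$ centers are $\mathrm{OPT}^m_k$ and $\mathrm{OPT}^c_k$.

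### 2.2 Sampling

None of our algorithms needs a connectivity oracle. Draw $s=\lceil\gamma^{-2}\ln(2n/\delta)\rceil$ worlds, and let $\hat P(u,v)$ be the fraction of them in which $u\sim v$. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $|\hat P-P|\le\gamma$ for all pairs. We assume this in the analyses. Every non-center is assigned to a center that maximizes $\hat P$.

The matrix $\hat P$ is a Gram matrix of unit vectors: $\hat P(u,v)=\langle\phi(u),\phi(v)\rangle$. To see this, take one coordinate for each component of each sample. Let $\phi(u)$ equal $s^{-1/2}$ on the components containing $u$, and $0$ elsewhere.

### 2.3 Correlation Inequalities

We use three known facts. They also hold with parallel edges.

* **Harris's inequality [15].** Two increasing functions of the world have nonnegative covariance, and so do two decreasing ones. In particular, $P(u,w)\ge P(u,v)P(v,w)$.
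* **The BHK inequality [5, Theorem 1.3].** Let $t$ be a node outside a node set $Q$. Conditioned on $t\not\sim Q$, an increasing and a decreasing function of the component of $t$ have nonpositive covariance.
* **The Markov property.** The events "$W$ is a component" and "$W$ is the union of the components meeting $R$" depend only on edges touching $W$. Given either event and the states of those edges, the rest of the world is a fresh world of $G-W$.

## 3 Solving the $k$-Median Problem

We round the natural linear program, using the bundling idea from metric facility location [7, 9].

**Theorem 3.1.** *In time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$, one can find a clustering with $k$ centers that, with probability at least $1-\delta$, satisfies*
$$KM\ge(1-1/e)\,\mathrm{OPT}^m_k+(\mathrm{OPT}^m_k)^3/125-\epsilon .$$

Since $\mathrm{OPT}^m_k\ge1/n$, taking $\epsilon=n^{-3}/250$ gives ratio $1-1/e+(\mathrm{OPT}^m_k)^2/250$ in polynomial time.

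*Proof.* Put $\gamma=\epsilon/4$. Maximize $\sum_{v,c}\hat P(v,c)z_{vc}$ subject to $0\le z_{vc}\le y_c$, $\sum_c z_{vc}=1$ and $\sum_c y_c=k$. The numbers $u_v=\sum_c\hat P(v,c)z_{vc}$ have average at least $\mathrm{OPT}^m_k-\gamma$.

Cut $[0,k)$ into intervals of lengths $y_c$, and identify each point with the node that owns it. Let $B_v$ consist of a piece of length $z_{vc}$ from each interval, so that $B_v$ has length $1$.

Call $v$ *wide* if the points $c\in B_v$ with $\hat P(v,c)\ge u_v/2$ have total length at least $1/2$. In that case fix a *core* for $v$, made of such points and of length exactly $1/2$. Scan the wide nodes by decreasing $u_v$, and keep each core that is disjoint from those already kept.

Partition $[0,k)$ into $k$ groups of length $1$ without splitting a kept core. Open a uniformly random point of each group, independently, and pad the result to $k$ distinct centers.

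Fix $v$. Let $S_t$ be the set of points $c$ with $\hat P(v,c)>t$, and let $w=w(t)$ be the length of $S_t\cap B_v$. Then $u_v=\int_0^1w\,dt$. The expected estimated value of $v$ is $\int_0^1\Pr[S_t\text{ is hit}]\,dt$.

If $S_t$ has length $s_g$ in group $g$, it is missed with probability $\prod_g(1-s_g)\le e^{-w}$. So the *gain* $\Pr[S_t\text{ is hit}]-(1-1/e)w$ is nonnegative. By concavity it is at least $0.15w$ when $w\le1/2$.

* Suppose $v$ is not wide. Then $w<1/2$ for $t\ge u_v/2$, and $\int_{u_v/2}^1w\,dt\ge u_v/2$. The total gain is at least $0.075u_v$.
* Suppose $v$ is wide. Its core meets the kept core of some $v'$ with $u_{v'}\ge u_v$. By Harris's inequality, every point $c$ of that core has $\hat P(v,c)\ge u_v^3/8-4\gamma$. For $t$ below this value some $s_g\ge1/2$, so $S_t$ is missed with probability at most $\frac12e^{1/2-w}$. The gain is then at least $1-\frac12e^{1/2-w}-(1-1/e)w$. This is concave in $w$ and exceeds $0.064$ at both $w=0$ and $w=1$.

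In both cases the total gain is at least $u_v^3/125-\gamma$. By convexity, the expected estimated value of the clustering is at least $(1-1/e)\mathrm{OPT}^m_k+(\mathrm{OPT}^m_k)^3/125-2\gamma$.

A variable in $[0,1]$ is at least its mean minus $\gamma$ with probability at least $\gamma$. We therefore return the best of $\lceil\gamma^{-1}\ln(2/\delta)\rceil$ roundings. Passing from $\hat P$ to $P$ loses one more $\gamma$. ∎

## 4 Solving the $k$-Center Problem

### 4.1 A Bi-Criteria Algorithm with $O(k)$ Centers

**Theorem 4.1.** *There is a non-increasing function $\Gamma$ with the following property. Given any uncertain graph, any $k$ and any $\epsilon,\delta\in(0,1)$, one can compute a clustering that, with probability at least $1-\delta$, has at most $\Gamma(\epsilon)k$ centers and satisfies*
$$KC\ge\mathrm{OPT}^c_k-\epsilon .$$
*The algorithm samples $O(\epsilon^{-2}\log(n/\delta))$ worlds. It runs in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

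The algorithm first computes a fractional solution. It then repeatedly takes a badly served node and opens a few centers that imitate the fractional centers of that node.

> **Algorithm 1: CoverKC$(G,k,\gamma)$**
>
> 1. Compute $\hat P$ with accuracy $\gamma$.
> 2. Find the largest entry $x$ of $\hat P$ for which some $y:V\to\mathbb Q_{\ge0}$ satisfies $\sum_b y(b)\le k$ and $\sum_{b:\hat P(v,b)\ge x}y(b)\ge1$ for all $v$. Fix such a $y$.
> 3. If $x<2\gamma$, return one arbitrary center. Otherwise set $C\leftarrow\emptyset$.
> 4. While some node $v$ has no $c\in C$ with $\hat P(v,c)\ge x-4\gamma$:
>    * Restrict $y$ to $\{b:\hat P(v,b)\ge x\}$ and normalize it to a probability distribution $\mu$.
>    * Add to $C$ a list of $r=\lceil\gamma^{-2}\rceil$ nodes whose mean vector is within distance $\gamma$ of $z=\sum_b\mu(b)\phi(b)$.
> 5. Return $C$.

The list in Step 4 is found by Maurey's argument [18], as follows. For any vector $d$, the $\mu$-average of $\|d+\phi(b)-z\|^2$ is at most $\|d\|^2+1$. So we can greedily choose $b_1,\dots,b_r$ with $\|\sum_l(\phi(b_l)-z)\|^2\le r$.

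The difficulty is to bound the number of iterations. The next theorem does this. It says that among many more than $k$ nodes, one is served almost as well by the fractional centers of an earlier node as that earlier node is.

**Theorem 4.2.** *For every $\gamma\in(0,1)$ there is a positive integer $N_1(\gamma)$ such that the following holds in every uncertain graph. Let $y:V\to\mathbb Q_{\ge0}$ have total mass at most $k$, and let $v_1,\dots,v_L$ be distinct nodes. For each $i$, let $\mu_i\le y$ be a rational probability distribution supported on $\{b:P(v_i,b)\ge\gamma\}$. If $L>N_1(\gamma)k$, then there are $i<j$ with*
$$\sum_b\mu_i(b)P(v_j,b)\ \ge\ \sum_b\mu_i(b)P(v_i,b)-\gamma .$$

The proof is in Appendix B.2. We take $N_1(\gamma)$ minimal, which makes it non-increasing in $\gamma$.

*Proof of Theorem 4.1.* Run CoverKC with $\gamma=\epsilon/6$. An optimal set of centers shows that $x\ge\mathrm{OPT}^c_k-\gamma$. If $x<2\gamma$, then $\mathrm{OPT}^c_k<\epsilon$ and there is nothing to prove.

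Otherwise let $v_i,\mu_i$ belong to iteration $i$. Normalizing only decreases $y$, so $\mu_i\le y$. On the support of $\mu_i$ we have $P(v_i,b)\ge x-\gamma\ge\gamma$.

By Cauchy–Schwarz, after iteration $i$ every node $w$ has a center $c$ with
$$\hat P(w,c)\ge\sum_b\mu_i(b)\hat P(w,b)-\gamma .$$
Taking $w=v_i$ shows that no node is selected twice, so the running time is polynomial. Taking $w=v_j$ with $j>i$ gives $\sum_b\mu_i(b)\hat P(v_j,b)<x-3\gamma$. Therefore
$$\sum_b\mu_i(b)P(v_j,b)<x-2\gamma\le\sum_b\mu_i(b)P(v_i,b)-\gamma .$$
By Theorem 4.2 there are at most $N_1(\gamma)k$ iterations. So we may take $\Gamma(\epsilon)=N_1(\epsilon/6)\lceil36/\epsilon^2\rceil$. On termination, $KC\ge x-5\gamma\ge\mathrm{OPT}^c_k-\epsilon$. ∎

In the multiplicative form used in [13], the result reads as follows.

**Corollary 4.3.** *Suppose $\mathrm{OPT}^c_k>0$. With probability at least $1-\delta$, one can find a clustering with $KC\ge(1-\epsilon)\mathrm{OPT}^c_k$ and at most*
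$$k\cdot\min\{\Gamma(\epsilon\,\mathrm{OPT}^c_k/3),\ 1+\ln n\}$$
*centers, in time polynomial in the input size, $1/(\epsilon\,\mathrm{OPT}^c_k)$ and $\log(1/\delta)$.*

*Proof.* For $j=1,2,\dots$, run Steps 1–2 with $\gamma=2^{-j}$ and failure probability $\delta2^{-j}$, until $x\ge6\gamma/\epsilon$. This test succeeds once $\gamma\le\epsilon\,\mathrm{OPT}^c_k/7$, so the final $\gamma$ exceeds $\epsilon\,\mathrm{OPT}^c_k/14$.

Completing that run opens at most $\Gamma(\epsilon\,\mathrm{OPT}^c_k/3)k$ centers. Its value is at least $x-5\gamma\ge(1-\epsilon)(x+\gamma)\ge(1-\epsilon)\mathrm{OPT}^c_k$.

Alternatively, greedy set cover at threshold $x$ opens at most $1+\ln n$ times the fractional optimum [17], and has value at least $x-\gamma$. Return the smaller of the two center sets. ∎

### 4.2 Hubs

Theorem 4.2 rests on a Ramsey-type lemma. It says that a large set of well-connected nodes has a subset that behaves like the leaves of a star.

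Fix $\gamma\in(0,1)$ and $0<\alpha\le\gamma/4$. Given $A\subseteq V$, call a node set *$A$-heavy* if it contains at least $\gamma|A|/2$ nodes of $A$. Let $h_A(u)$ be the indicator that the component of $u$ is $A$-heavy. It is an increasing function of the world.

**Definition 4.4.** The set $A$ is a *hub* of density $q\in[\gamma,1]$ if $|A|\ge1/\alpha$ and the following hold.

* **(H1)** With probability at least $1-\alpha$, one component contains a fraction of $A$ in $[q-\alpha,q+\alpha]$, and every other component contains a fraction at most $\alpha$.
* **(H2)** $|\mathbb E h_A(v)-q|\le\alpha$ for every $v\in A$.

On the event in (H1), exactly one component is $A$-heavy. Write $\operatorname{avg}$ for the average over $v\in A$. Then (H1) gives, for every node $b$,
$$\operatorname{avg}\Pr[v\sim b,\ h_A(v)=0]\le2\alpha,\qquad \mathbb E\,|\operatorname{avg}h_A(v)-q|\le2\alpha. \tag{1}$$
The second bound implies, for every random variable $g\in[0,1]$,
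$$|\operatorname{avg}\operatorname{Cov}(h_A(v),g)|\le2\alpha. \tag{2}$$

**Lemma 4.5.** *There is an integer $N_0=N_0(\gamma,\alpha)$ such that, for every uncertain graph and every node $b$, any $N_0$ nodes $v$ with $P(v,b)\ge\gamma$ contain a hub.*

The proof is in Appendix B.1. Related questions on giant components have been studied for general weighted graphs [3] and for supercritical transitive graphs [11]. We do not use those results.

The idea behind Theorem 4.2 is as follows. When $L$ is much larger than $k$, a typical node $v_i$ belongs to a hub at almost every one of its fractional centers. Grow a set of roots one node at a time, and select the hub of $v_i$ whose heavy component is the last to be reached with high probability. We show that essentially all connections from $v_i$ to its fractional centers pass through that one hub. Any other member of that hub is then served just as well.

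### 4.3 An Approximation Scheme with Exactly $k$ Centers

Lemma 4.5 also bounds an additive analogue of the $\epsilon$-scatter dimension of Abbasi et al. [1]. This lets us use their branching algorithm, which goes back to [4].

**Theorem 4.6.** *With probability at least $1-\delta$, one can find a clustering with $k$ centers and $KC\ge\mathrm{OPT}^c_k-\epsilon$. The running time is $k^{O_\epsilon(k)}$ times a polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Put $\gamma=\epsilon/5$, $\alpha=\gamma/7$ and $N_0=N_0(\gamma,\alpha)$.

Let $\xi\ge\gamma$, and consider pairs $(c_j,v_j)$, $j\le L$, such that $P(c_j,v_i)\ge\xi$ for $i<j$ and $P(c_j,v_j)<\xi-\gamma$. We claim that $L\le N_0$.

If not, the distinct nodes $v_1,\dots,v_{L-1}$ contain a hub $A$, by Lemma 4.5 with $b=c_L$. Let $v_j$ be its last member. By (1),
$$\xi-\alpha\le\operatorname{avg}P(v,c_j)\le q\,\mathbb Eh_A(c_j)+4\alpha .$$
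By (H1), Harris's inequality and (H2),
$$P(v_j,c_j)\ge q\,\mathbb Eh_A(c_j)-2\alpha\ge\xi-7\alpha=\xi-\gamma.$$
This contradiction proves the claim.

For each entry $x\ge2\gamma$ of $\hat P$, run the following search, starting from empty sets $U_1,\dots,U_k$.

1. For each $l$, choose $c_l$ with $\hat P(c_l,u)\ge x$ for all $u\in U_l$. Abandon the branch if there is none.
2. If every node $v$ has $\max_l\hat P(c_l,v)\ge x-3\gamma$, report these centers.
3. Otherwise take a violating $v$, branch on the set $U_l$ that receives it, and repeat.

The claim with $\xi=x-\gamma$ gives $|U_l|\le N_0$ on every branch. So the search has depth at most $kN_0$.

Let $x^*\ge\mathrm{OPT}^c_k-\gamma$ be the $k$-center optimum with respect to $\hat P$. If $x^*<2\gamma$, any clustering will do. Otherwise, for $x=x^*$, the branch that follows an optimal assignment is never abandoned, so it reports a solution. The reported solution with the largest $x$, padded to $k$ centers, has $KC\ge x^*-4\gamma\ge\mathrm{OPT}^c_k-\epsilon$. ∎

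### 4.4 Hardness

The factor in Theorem 4.1 cannot be an absolute constant. This follows from the reduction of [13], applied to graphs of bounded degree.

**Proposition 4.7.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every function $\Gamma$ satisfying Theorem 4.1 has $\Gamma(\epsilon)=\Omega(\log(1/\epsilon))$.*

*Proof.* For large $\Delta$, minimum dominating set in graphs of degree at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ [8]. Take $\Delta=\lfloor1/(8\epsilon)\rfloor$, and give every edge probability $p=1/(4\Delta)\ge2\epsilon$.

Adjacent nodes have $P\ge p$. Distinct non-adjacent nodes have $P\le\sum_{j\ge2}\Delta^{j-1}p^j=p/3$. So if $k$ is the domination number, the centers of any clustering with $KC\ge\mathrm{OPT}^c_k-\epsilon\ge p/2$ form a dominating set. Trying all $k$ gives a $\Gamma(\epsilon)$-approximation. ∎

## 5 Conclusion

At any fixed accuracy, the number of centers needed to approach the $k$-center optimum efficiently is linear in $k$, whatever the size of the graph. The main open question is the growth of $\Gamma(\epsilon)$. We know only that it is finite and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, at least logarithmic in $1/\epsilon$.

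## A Missing Lemmas

The next lemma limits how much the exploration of one component can reveal about the rest of the world. Tracking martingales and relative entropy along an exploration is a standard method in percolation [2, 10].

Let $F_T$ denote the number of components that meet $T$.

**Lemma A.1.** *Suppose that all edge probabilities are at most $1/2$. Let $a\notin T$, let $K$ be the component of $a$, and let $D=\{a\not\sim T\}$. There is a random variable $S\ge0$ such that:*

(a) $\mathbb E[e^{S/16}\,\mathbf 1_D]\le\sqrt{\Pr[D]}$;

(b) $\mathbb E[e^{-\lambda^2S}\,\mathbf 1_D\,\mathbf 1_{X\subseteq K}]\le\Pr[X\not\sim T]^\lambda$ *for all $X\subseteq V\setminus T$ and $\lambda\ge1$.*

*Moreover, for every nonempty $X\subseteq V\setminus T$,*

(c) $\mathbb E[F_T\mid X\not\sim T]\le\mathbb EF_T+8\ln(1/\Pr[X\not\sim T])$.

*Proof.* Start with $Q=\{a\}$. While $Q\cap T=\emptyset$ and some unrevealed edge $e$ joins $Q$ to a node $u\notin Q$, reveal the first such edge. If it is present, add $u$ to $Q$. At the end, $D$ holds exactly when $Q\cap T=\emptyset$, and in that case $Q=K$.

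At a given step, let $p=p(e)$, and let $\Pr_0$ be the law conditioned on the past and on $e$ being absent. Put
$$\beta=\Pr\nolimits_0[u\sim T\mid Q\not\sim T].$$
Let $S$ be the sum of $p\beta^2$ over all steps.

(a) The step multiplies $\Pr[D\mid\text{past}]$ by $1/(1-p\beta)$ if $e$ is absent, and by $(1-\beta)/(1-p\beta)$ if $e$ is present. Put $w=1-\sqrt{1-\beta}\ge\beta/2$. The expected square root of the multiplier is
$$\frac{1-pw}{\sqrt{1-p\beta}}=\Big(1-\frac{p(1-p)w^2}{1-p\beta}\Big)^{1/2}\le e^{-p\beta^2/16}.$$
So $\sqrt{\Pr[D\mid\text{past}]}\,\exp(\frac1{16}\sum p\beta^2)$ is a supermartingale, where the sum is over the steps so far. This gives (a).

(b) The quantity $\Pr[\{a\}\cup X\not\sim T\mid\text{past}]$ changes in the same way, with $\beta$ replaced by $\beta'=\Pr_0[u\sim T\mid Q\cup X\not\sim T]$. The BHK inequality, with $T$ identified to one node, gives $\beta'\le\beta$.

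We use $-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$, and $(1-\beta')^\lambda\le1-\lambda\beta'+\lambda^2\beta'^2/2$. The expected $\lambda$-th power of the multiplier is then
$$\frac{1-p+p(1-\beta')^\lambda}{(1-p\beta')^\lambda}\le\exp\big(\lambda p^2\beta'^2+\lambda^2p\beta'^2/2\big)\le e^{\lambda^2p\beta^2}.$$
The quantity starts at a value at most $\Pr[X\not\sim T]$, and it ends at $1$ on $D\cap\{X\subseteq K\}$. This gives (b).

(c) Identify $X$ to a single node $a$. This can only decrease $F_T$, and it leaves $F_T$ unchanged when $X\not\sim T$. So we may assume $X=\{a\}$.

At a step, the presence of $e$ rather than its absence lowers the conditional expectation of $F_T$ by
$$\Pr\nolimits_0[Q\sim T,\ u\sim T,\ u\not\sim Q]\le\Pr\nolimits_0[u\sim T,\ u\notin K]=\mathbb E_0\psi(K).$$
Here $\psi(W)$ is the probability that $u\sim T$ in $G-W$, taken to be $0$ if $u\in W$. Both $\psi(K)$ and $D$ are decreasing in the world. So Harris's inequality gives $\mathbb E_0\psi(K)\le\mathbb E_0[\psi(K)\mid D]=\beta$.

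Given $D$ and the past, $e$ is present with probability $p(1-\beta)/(1-p\beta)\ge p-p\beta$. Hence, under the law conditioned on $D$, the step increases $\mathbb E[F_T\mid\text{past}]$ by at most $p\beta^2$ on average. Summing over the steps gives $\mathbb E[F_T\mid D]\le\mathbb EF_T+\mathbb E[S\mid D]$. By (a) and Jensen's inequality, $\mathbb E[S\mid D]\le8\ln(1/\Pr[D])$. ∎

## B Missing Proofs

### B.1 Proof of Lemma 4.5

Suppose the lemma fails for some $\gamma,\alpha$. By Harris's inequality, there are then arbitrarily large node sets that contain no hub and in which all pairs have $P\ge\gamma^2$.

**Step 0: passing to a limit.** By Ramsey's theorem, for every $N$ we can find such a set $A_N=\{v_1,\dots,v_N\}$, in a graph $G_N$, with one further property. For every $r\le N$, the laws of the partitions that the components induce on any two increasing $r$-tuples are within $1/N$ in total variation.

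Along a subsequence these laws converge for every $r$. The limits define a random partition $\Pi$ of $\mathbb N$ whose law is invariant under passing to subsequences.

A random sequence with this invariance is exchangeable [19]. Applying this to independent uniform labels of the blocks shows that $\Pi$ is exchangeable. By Kingman's theorem [16], there are random frequencies $\theta_1\ge\theta_2\ge\dots\ge0$ with $\sum\theta_i\le1$ that describe $\Pi$ as follows. Given the frequencies, each integer independently joins block $i$ with probability $\theta_i$, and otherwise forms a singleton.

Thus, for fixed $r$, the partition of *any* $r$ distinct nodes of $A_N$ converges in law to $\Pi$ restricted to $\{1,\dots,r\}$. The convergence is uniform in the choice of nodes.

Below we also use limits of various fractions of $A_N$ or $A_N^2$. These follow by the method of moments, since their mixed moments are probabilities concerning finitely many random nodes of $A_N$.

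Put $q=\mathbb E\sum\theta_i\ge\mathbb E\sum\theta_i^2\ge\gamma^2$. Note that the number of blocks meeting $\{1,\dots,t\}$, divided by $t$, tends almost surely to $1-\sum\theta_i$.

We may assume that all edge probabilities are at most $1/2$. Indeed, first lower the probabilities equal to $1$ slightly, changing the law of the world by at most $1/N$. Then replace each edge by parallel edges with the same total connection probability. None of our limiting statements is affected.

We will show that $\theta_1=q$ and $\theta_2=0$ almost surely.

**Step 1: two large sets are rarely separated.** Let $p_t$ be the probability under $\Pi$ that $X\not\sim T$, where $X$ and $T$ are disjoint sets of size $t$. We claim that
$$p_t\le e^{-qt/32}\quad\text{for all large }t. \tag{3}$$

For large $t$ we have $\mathbb E[t-F_T]\ge3qt/4$. Suppose (3) fails for such a $t$. Then Lemma A.1(c), in the limit $N\to\infty$, gives $\mathbb E[t-F_T\mid X\not\sim T]\ge qt/2$. Hence
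$$\Pr[X\not\sim T,\ t-F_T\ge qt/4]\ge qp_t/4 .$$
On this event, $X\cup T$ is split into at most $2t-qt/4$ blocks, and $X$ is a union of blocks. By exchangeability we may regard $X$ as a uniformly random half of $X\cup T$, independent of the partition. Therefore
$$qp_t/4\le 2^{2t-qt/4}\Big/\binom{2t}{t}\le(2t+1)2^{-qt/4}.$$
For large $t$ this contradicts $p_t>e^{-qt/32}$.

**Step 2: there are no small positive frequencies.** Let $0<\rho<1/4$, and suppose that with positive probability some $\theta_i$ lies in $(\rho,2\rho)$. Then the block of $1$ has such a frequency with some probability $\pi>0$.

Apply Lemma A.1 in $G_N$ with $a=v_1$ and $T=\{v_2,\dots,v_{t+1}\}$. We have
$$\liminf_N\Pr\big[D,\ |K\cap A_N|>\rho N\big]\ge\pi(1-2\rho)^t\ge\pi e^{-3\rho t}.$$
By part (a), $\Pr[D,\ S>64\rho t]\le e^{-4\rho t}$. So for large $t$, and then large $N$, the event
$$D\cap\{|K\cap A_N|>\rho N\}\cap\{S\le64\rho t\}$$
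has probability at least $e^{-4\rho t}$.

On this event, an independent uniform $t$-subset $X$ of $A_N\setminus T$ lies in $K$ with probability at least $\rho^t-o(1)$. Average part (b) over $X$ with $\lambda=\rho^{-1/2}$, let $N\to\infty$, and use (3). This gives
$$e^{-64t}\,e^{-4\rho t}\rho^t\le p_t^{\lambda}\le e^{-qt/(32\sqrt\rho)}.$$
Thus $q/(32\sqrt\rho)\le65+\ln(1/\rho)$, which is false for small $\rho$.

Consequently there is a largest $\rho_*>0$ such that almost surely no $\theta_i$ lies in $(0,\rho_*)$.

**Step 3: deleting components.** Fix $t\ge0$ and $r\ge1$, and put $T=\{v_{t+1},\dots,v_{t+r}\}$. In one world, let $Z$ be the union of the components of $v_1,\dots,v_t$. Let $\omega$ be an independent world, and let $\omega^*$ be its restriction to $G_N-Z$. Define:

* $Y$, the fraction of pairs in $A_N^2$ that are connected in $\omega$;
* $Y^*$, the fraction of pairs in $A_N^2$ that lie outside $Z$ and are connected in $\omega^*$;
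* $U$, the fraction of nodes in $A_N$ that lie outside $Z$ and are connected to $T$ in $\omega^*$;
* $F$, the number of components of $\omega^*$ that meet $T$;
* $z=|Z\cap A_N|/N$.

By the Markov property, $(Z,\omega^*)$ has the same law as $Z$ together with the first world outside $Z$. So, as $N\to\infty$ and then $r\to\infty$,
$$(Y^*,\ U,\ z+F/r)\ \longrightarrow\ \Big(\sum\nolimits'\theta_i^2,\ \sum\nolimits'\theta_i,\ 1-\sum\nolimits'\theta_i\Big)\quad\text{in law}. \tag{4}$$
Here $\sum'$ runs over the blocks that contain none of $1,\dots,t$.

Given $Z$, apply Lemma A.1(c) in $G_N-Z$ to a single node $v\notin Z\cup T$. Since $8s\ln(1/s)\le3$ for $s\in(0,1]$, we get $\operatorname{Cov}(\mathbf 1_{v\not\sim T\text{ in }\omega^*},F\mid Z)\le3$. The other nodes contribute constants to $U$. Hence $-\operatorname{Cov}(U,F/r\mid Z)\le3/r$.

Since $z$ is determined by $Z$, it follows that
$$\operatorname{Var}(U\mid Z)\le\mathbb E\big[\,|U+z+F/r-1|\ \big|\ Z\big]+3/r .$$
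By (4), in the same iterated limit,
$$\mathbb E\operatorname{Var}(U\mid Z)\to0. \tag{5}$$

**Step 4: there is only one positive frequency.** Put $\kappa=2\,\mathbb E\sum_{i\ne j}\theta_i^2\theta_j^2$. For distinct $v,w\in A_N$, let $Y^{vw}$ be the value of $Y$ after an edge $vw$ is added to $\omega$. Then $\mathbb EY^{vw}-\mathbb EY\to\kappa$, uniformly in $v,w$.

For $v,w\notin Z$, let $g$ indicate that $v\sim w$ in $\omega^*$. We have $gY=gY^{vw}$, and both $g$ and $Y^{vw}$ are increasing in $\omega$. So Harris's inequality gives $\operatorname{Cov}(g,Y\mid Z)\ge(\kappa-o(1))\,\mathbb E[g\mid Z]$. Averaging over pairs,
$$\kappa\,\mathbb E[Y^*\mid Z]-o(1)\le\operatorname{Cov}(Y^*,Y\mid Z)\le\mathbb E\big[\,|Y^*-U^2|\ \big|\ Z\big]+2\sqrt{\operatorname{Var}(U\mid Z)}.$$
Take expectations and use (4) and (5). For every $t$ we obtain
$$\kappa\,\mathbb E\sum_i\theta_i^2(1-\theta_i)^t\ \le\ \mathbb E\sum_{i\ne j}\theta_i\theta_j(1-\theta_i-\theta_j)^t .$$

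Suppose $\kappa>0$. Then $\rho_*\le1/2$, and the right side is at most $(1-2\rho_*)^t$. With positive probability some $\theta_i$ lies in $[\rho_*,3\rho_*/2)$. So the left side is at least a positive constant times $(1-3\rho_*/2)^t$. This is impossible for large $t$.

Hence $\kappa=0$, that is, $\theta_2=0$ almost surely. For $t=0$ the set $Z$ is empty, and (4) and (5) show that $\theta_1$ is constant. Thus $\theta_1=q$, and $q^2\ge\gamma^2$.

**Step 5: back to the graphs.** Let $s_1\ge s_2\ge\cdots$ be the fractions of $A_N$ in the components. By Step 4, $\sum s_i^2\to q^2$ and $\sum s_i^3\to q^3$ in probability. Since $\sum s_i^3\le s_1\sum s_i^2$ and $s_1^2+s_2^2\le\sum s_i^2$, we get $s_1\to q$ and $s_2\to0$. This is (H1) for large $N$.

Uniformly in $v\in A_N$, the expected fraction of $A_N$ in the component of $v$ tends to $q^2$. It also equals $q\,\mathbb Eh_{A_N}(v)+o(1)$. This gives (H2). So $A_N$ is a hub for large $N$, a contradiction. ∎

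### B.2 Proof of Theorem 4.2

Put $\eta=\gamma^3/50$, $\sigma=\eta^2$, $\alpha=\eta^4$ and $N_0=N_0(\gamma,\alpha)$. We prove the conclusion whenever $L>kN_0/\sigma$.

**Step 1: hubs at each fractional center.** Let $M$ be a common denominator of $y$ and all the $\mu_i$. Make $My(b)$ formal copies of each node $b$, at most $kM$ in total. Each index $i$ selects $M\mu_i(b)$ copies of each $b$, which form a set $B_i$ of $M$ copies. In statements about connectivity, a copy stands for its node.

For each copy $b$, use Lemma 4.5 to remove hubs from $\{v_i:b\in B_i\}$ until fewer than $N_0$ nodes remain. If $v_i$ is removed, let $A(i,b)$ be the hub that contains it.

**Step 2: the level of a hub.** For $\tau\in[0,n]$ define a random set of roots $R_\tau$, independent of the world. It contains the nodes $1,\dots,\lfloor\tau\rfloor$, and it contains the next node with probability $\tau-\lfloor\tau\rfloor$.

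For a hub $A$, let $D(A,\tau)$ be the event that no $A$-heavy component meets $R_\tau$. This event is decreasing in the world. Its probability is continuous and non-increasing in $\tau$, equals $1$ at $\tau=0$, and is at most $\alpha$ at $\tau=n$. So we can fix a *level* $\tau(A)$ such that $D_A=D(A,\tau(A))$ has probability exactly $\eta$.

**Step 3: choosing $i$ and $j$.** For a member $v$ of a hub $A$ removed at the copy $b$, consider the three quantities
$$\Pr[v\sim b,\ h_A(v)=0],\qquad\operatorname{Cov}(h_A(v),h_A(b)),\qquad-\operatorname{Cov}(h_A(v),\mathbf 1_{D_A}). \tag{6}$$
They are nonnegative by Harris's inequality. By (1) and (2), their sum has average at most $6\alpha=6\sigma^2$ over $v\in A$.

Call a pair $(i,b)$ with $b\in B_i$ *good* if all of the following hold:

* $A(i,b)$ is defined;
* $v_i$ is not the member of $A(i,b)$ with the largest index;
* the quantities (6) for $v_i$ sum to at most $\sigma$.

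By Markov's inequality, at most a fraction $6\sigma+\alpha\le7\sigma$ of each hub fails these conditions. So at most $kMN_0+7\sigma LM<8\sigma LM$ pairs are not good. Fix an index $i$ for which fewer than $8\sigma M$ of the pairs $(i,b)$ are not good, and put $v=v_i$.

Among the hubs $A(i,b)$ of good pairs, let $A$ be one of **largest level**. Let $v_j$ be its member of largest index, so that $j>i$. We will prove that
$$P(v_j,b)\ge P(v,b)-\gamma/2\quad\text{whenever }(i,b)\text{ is good}. \tag{7}$$
Since $8\sigma\le\gamma/2$, averaging over $B_i$ then proves the theorem.

Write $h=h_A$, $R=R_{\tau(A)}$, $D=D_A$ and $\bar q=\mathbb Eh(v)\ge\gamma/2$. Fix a good pair $(i,b)$, and write $A'=A(i,b)$ and $h'=h_{A'}$.

**Step 4: deleting the other hub hardly affects $v$.** For a node set $W$, define the loss
$$\ell(W)=\bar q-\Pr[\,v\text{ lies in an }A\text{-heavy component of a world of }G-W\,].$$
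The probability is taken to be $0$ if $v\in W$. The loss lies in $[0,1]$ and is increasing in $W$.

Let $Z$ be the union of the components that meet $R$. The event $D$ is determined by $R$ and the edges touching $Z$, and on $D$ no component inside $Z$ is $A$-heavy. By the Markov property and the third quantity in (6),
$$\mathbb E[\ell(Z)\mathbf 1_D]=\mathbb E[(\bar q-h(v))\mathbf 1_D]\le\sigma. \tag{8}$$

Let $\mathcal W$ be the family of node sets that are $A'$-heavy but not $A$-heavy. Let $[W]$ be the event that $W$ is a component. In any world, at most $2/\gamma$ members of $\mathcal W$ are components. We claim that
$$\Lambda:=\sum_{W\in\mathcal W}\Pr\big[[W]\big]\,\ell(W)\le6\eta/\gamma. \tag{9}$$

First consider components that meet $R$. Let $D_W$ be the event that the world restricted to $G-W$ has no $A$-heavy component meeting $R\setminus W$. It contains $D$, so $\Pr[D_W]\ge\eta$. It is independent of $[W]\cap\{W\cap R\ne\emptyset\}$. For $W\in\mathcal W$, the events $[W]$ and $D_W$ together imply $D$. Hence
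$$\eta\sum_{W\in\mathcal W}\Pr\big[[W],\,W\cap R\ne\emptyset\big]\ell(W)\le\sum_{W\in\mathcal W}\Pr\big[[W],\,W\cap R\ne\emptyset,\,D\big]\ell(W)\le\frac2\gamma\,\mathbb E[\ell(Z)\mathbf 1_D].$$
The last inequality holds because such components lie in $Z$. By (8), they contribute at most $2\sigma/(\gamma\eta)=2\eta/\gamma$ to $\Lambda$.

Now consider components that miss $R$. If some $A'$-heavy component misses $R$, then either $D(A',\tau(A))$ holds or the event in (H1) fails for $A'$. By the choice of $A$ we have $\tau(A)\ge\tau(A')$, so this has probability at most $\eta+\alpha\le2\eta$. These components therefore contribute at most $4\eta/\gamma$. This proves (9).

**Step 5: $v$ reaches the other hub through $A$.** Let $J$ be the increasing event that some component is both $A$-heavy and $A'$-heavy.

On the event in (H1) for $A'$, we have $1-\mathbf 1_J=\sum_{W\in\mathcal W}\mathbf 1_{[W]}$. Off that event the two sides differ by at most $2/\gamma$. For $W\in\mathcal W$, the Markov property gives $\mathbb E[(\bar q-h(v))\mathbf 1_{[W]}]=\Pr\big[[W]\big]\ell(W)$. Therefore
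$$\mathbb E[h(v)\mathbf 1_J]-\bar q\Pr[J]=\mathbb E\big[(\bar q-h(v))(1-\mathbf 1_J)\big]\le\Lambda+2\alpha/\gamma .$$
Also, since $\ell(W)=\bar q$ when $v\in W$,
$$\Pr[h'(v)=1,\ h(v)=0]=\sum_{W\in\mathcal W,\ W\ni v}\Pr\big[[W]\big]\le\Lambda/\bar q\le2\Lambda/\gamma .$$
If $h'(v)=h(v)=1$, then $J$ holds. Adding the two bounds and using (9) gives
$$\mathbb Eh'(v)\le\bar q\Pr[J]+20\eta/\gamma^2. \tag{10}$$

**Step 6: comparing $v$ with $v_j$.** By the first two quantities in (6) for $A'$, and then (10),
$$P(v,b)\le\mathbb Eh'(v)\,\mathbb Eh'(b)+\sigma\le\bar q\Pr[J]\,\mathbb Eh'(b)+21\eta/\gamma^2 .$$

Suppose the events in (H1) hold for both $A$ and $A'$. Then $h(v_j)=1$, $J$ and $h'(b)=1$ together imply $v_j\sim b$. These three events are increasing, and $\mathbb Eh(v_j)\ge\bar q-2\alpha$ by (H2). So Harris's inequality gives
$$P(v_j,b)\ge\bar q\Pr[J]\,\mathbb Eh'(b)-4\alpha .$$
Hence $P(v,b)-P(v_j,b)\le25\eta/\gamma^2=\gamma/2$, which is (7). ∎
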